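# Single-sample instability of greedy variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy variable selection fits a linear model by adding one feature at a time. It has long been regarded as unstable, but existing proofs of instability use worst-case data or resample a constant fraction of the observations. This paper determines the effect of changing a single observation in typical high-dimensional data. We consider orthogonal matching pursuit (OMP) and forward stepwise regression (FS) on Gaussian data, with the numbers of samples, features, and steps proportional to each other. A constant fraction of the features is pure noise, and the others may be arbitrarily correlated. For both algorithms we prove that, with high probability, deleting or replacing one sample changes a constant fraction of the selected features and changes predictions by a constant amount. The same happens when one label is changed by an amount that tends to zero. It follows that both algorithms are asymptotically inadmissible, since averaging two runs on almost identical data lowers the risk by a constant. It also follows that their output cannot be approximated by polynomials of sublinear degree.

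## 1 Introduction

A basic question about a learning algorithm is how much its output depends on any one training sample. Algorithms for which this dependence is small are called stable. Stability yields generalization bounds [1], and it is the standard assumption under which jackknife prediction intervals are valid [2, 3].

Breiman [4, 5] argued, through heuristics and simulations, that variable selection in linear regression is unstable, and he used forward selection as an example of a method that benefits from bagging. The rigorous results supporting this view are of two kinds.

Bühlmann and Yu [6] analyzed hard decisions, including subset selection with an orthogonal design, under the bootstrap and under subsampling. These perturbations affect a constant fraction of the data.

Xu, Caramanis, and Mannor [7] showed that sparse algorithms are not uniformly stable, and McMeel and Yoshida [8] proved sensitivity lower bounds for greedy submodular maximization. These results rely on specially constructed inputs. The result in [7] applies to the Lasso as well, so it does not distinguish greedy from convex methods.

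The probabilistic theory of greedy selection [9, 10, 11, 12] is mainly concerned with recovering a sparse vector in a single run. Bagging is known to make any algorithm with bounded predictions stable [13]. To our knowledge, it has remained open whether greedy selection itself is stable on typical high-dimensional data. We show that it is not.

**Formal problem statement and contributions.** We are given $m$ samples of $n$ features and a response. Greedy selection is run for $t$ steps and returns a set $S_t$ of features and a coefficient vector $\hat x_t$. One sample is then changed, and a second run returns $S'_t$ and $\hat x'_t$. We take $m$, $n$, and $t$ to be of the same order, as is natural when the response depends weakly on many features. The question is whether the fraction of features on which the runs disagree, and the difference between their predictions, tend to zero.

We prove that both quantities stay bounded away from zero, for OMP and for FS. This holds simultaneously for all pairs of model sizes in the proportional range, so no stopping rule in that range restores stability.

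The following heuristic explains why. One sample moves each normalized correlation by about $n^{-1/2}$, which directly affects only about $\sqrt n$ decisions. However, a selected column is exactly orthogonal to all later residuals, whereas an unselected column is not. Disagreement on a fraction $\eta$ of the columns therefore moves the direction of the residual by about $\sqrt\eta$. This changes the decisions on a fraction of about $\sqrt\eta$ of the remaining columns. We prove a version of this feedback in which $\eta$ grows to $\eta^{3/4}$. We also show that the $O(\log\log n)$ rounds needed to reach a constant fit into a short initial part of the path.

The proof uses three known ideas. The first is to compare the algorithm with a reduced run from which some columns are withheld. This is due to Tropp and Gilbert [9], and Heckel, Tschannen, and Bölcskei [14, App. C] combined it with rotational invariance of the residual. The second is the observation of Fletcher and Rangan [10] that the correlations of an independent column with the rescaled residuals are samples of a Brownian motion. The third is the theory of statistically equivalent blocks of Tukey [15] and Fraser [16]. The joint analysis of two runs and the amplification argument appear to be new.

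**Notation.** We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|v\|_\Sigma^2=v^T\Sigma v$. The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ consists of those indexed by $S$. The symmetric difference of two sets is $S\triangle S'$. The standard Gaussian measure is $\gamma$. Intervals of steps, such as $[i,l)$, contain integers only.

## 2 A brief review of OMP and FS

Both algorithms take a matrix $A\in\mathbb R^{m\times n}$ and a response $y\in\mathbb R^m$, and start from $S_0=\emptyset$. Let $P_i$ be the orthogonal projector onto the orthogonal complement of the columns of $A_{S_i}$, and let $r_i=P_iy$ be the residual. Step $i=0,1,\dots$ adds one index to $S_i$ to form $S_{i+1}$.

**The OMP algorithm:** Add the index $j\notin S_i$ that maximizes $|\langle a_j,r_i\rangle|$.

**The FS algorithm:** Add the index $j\notin S_i$ that maximizes $|\langle a_j,r_i\rangle|/\|P_ia_j\|$. This index gives the largest decrease in the residual sum of squares.

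In both cases the estimate $\hat x_t$ is the least-squares solution supported on $S_t$, so that $r_t=y-A\hat x_t$.

## 3 Main results

We first describe the data model, which has one parameter $\kappa\in(0,1/3)$. The rows of $[A\;\,y]$ are independent copies of a centered Gaussian vector in $\mathbb R^{n+1}$ with unit variances and nonsingular covariance. Let $\Sigma$ be the covariance of the features. Then $y=Ax+\sigma w$, where $w$ is standard Gaussian and independent of $A$. The excess prediction error of an estimate $\hat x$ is $\|\hat x-x\|_\Sigma^2$.

A feature is called *null* if it is independent of the vector formed by the response and all other features. Let $\mathcal N$ be the set of null features. We assume
$$\sigma^2\ge\kappa,\qquad \min\{m,|\mathcal N|\}\ge 3\kappa n,\qquad m\le n/\kappa,$$
and set $T=\lfloor\min\{m,|\mathcal N|\}-\kappa n\rfloor$. There is no further assumption on $x$ or $\Sigma$.

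All results hold for OMP and for FS. Primes denote the output of the same algorithm on the perturbed data. We begin with the perturbation of one sample.

**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $\kappa$, such that the following holds for $n\ge n_0$. Delete the first sample, or replace it by an independent copy. Then, with probability at least $1-1/n$,*
$$|S_t\triangle S'_{t'}|\ge cn\quad\text{and}\quad\|\hat x_t-\hat x'_{t'}\|_\Sigma\ge c\qquad\text{for all }t,t'\in[\kappa n,T].\tag{1}$$

A much smaller perturbation has the same effect.

**Theorem 2.** *Let $\varepsilon\in(0,1/2)$, and let $z\in\mathbb R^m$ be deterministic with $n^{-1/2+\varepsilon}\le\|z\|\le n^{1/2-\varepsilon}$. Replace $y$ by $y+z$. Then (1) holds with probability at least $1-1/n$ for $n\ge n_0(\kappa,\varepsilon)$, with $c$ depending only on $\kappa$.*

Both theorems are proved in Appendix A.

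By Theorem 1, the two predictions at a fresh test point differ by at least $c/2$ with probability exceeding $1/2$. The average-case stability conditions used in [2, 3] therefore fail for greedy selection, even when $\Sigma=I$.

Theorem 2 allows a change of $n^{-1/2+\varepsilon}$ in one label, or of order $n^{-1+\varepsilon}$ in every label. The lower bound on the resulting change in the output does not shrink with the perturbation. By comparison, the fitted values of the Lasso with a fixed penalty are a $1$-Lipschitz function of $y$ [17].

The constant $c$ given by the proof is very small, and we do not claim that the exponent $-1/2$ in Theorem 2 is optimal. The theorems say nothing about runs of $o(n)$ steps.

## 4 Impact on estimation

In this section, $\hat x$ is the output of OMP or FS stopped by an arbitrary function of the data with values in $[\kappa n,T]$. Its risk is $R(\hat x)=\mathbb E\|\hat x-x\|_\Sigma^2$.

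Breiman [18] proposed averaging predictors trained on randomly perturbed labels. For greedy selection, a vanishing perturbation of one label already gives a nonvanishing gain.

**Corollary 1.** *Let $\hat x'$ be the same estimator, computed after adding $n^{-1/4}$ to the first label. There is $c=c(\kappa)>0$ such that, for all large $n$,*
$$R\big((\hat x+\hat x')/2\big)\le R(\hat x)-c.$$

The gain holds uniformly over the data model and requires no knowledge of $x$, $\Sigma$, or $\sigma$.

Low-degree polynomials are often used as a model for efficient algorithms on random inputs, and lower bounds against them exploit their stability [19]. This model does not reproduce the output of greedy selection.

**Corollary 2.** *There is $c=c(\kappa)>0$ such that, for all large $n$, every $\mathbb R^n$-valued polynomial $f$ of degree at most $cn$ in the entries of $(A,y)$ satisfies $\mathbb E\|f(A,y)-\hat x\|_\Sigma^2\ge c$.*

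Corollary 2 does not say that greedy selection has smaller risk than low-degree estimators. Both corollaries are proved in Appendix B.

## Appendix A: Proof of Theorems 1 and 2

We associate with each run the region of potential columns that it would leave unselected. We show that the perturbation creates a small difference between the two regions, and that every such difference grows.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. We take $n$ large in terms of $\kappa$ and $\varepsilon$.

Regard all columns as vectors in $\mathbb R^M$, where $M\in\{m,m+1\}$ is the number of samples used by at least one run. Pad each residual with a zero in the row, if any, that its run does not use. Accordingly, $P_i$ now projects onto the vectors that vanish in this row and are orthogonal to the selected columns. Its rank is at least $\kappa n-1$ for $i\le T$. Define
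$$\nu_i=\frac{\sqrt n\,r_i}{\|r_i\|^2},\qquad u_i=\|\nu_i\|^2=\frac{n}{\|r_i\|^2}.$$
Since $\langle r_i,r_l\rangle=\|r_l\|^2$ for $i\le l$, we have
$$\langle\nu_i,\nu_l\rangle=\min\{u_i,u_l\}.\tag{2}$$
For $a\sim\gamma$, the numbers $\langle a,\nu_i\rangle$ are therefore distributed as a Brownian motion at the times $u_i$. Here and below, $\gamma$ refers to a fresh vector $a$, with all data held fixed.

Put $\phi_i(a)=1$ for OMP and $\phi_i(a)=\|P_ia\|/\sqrt{\operatorname{rank}P_i}$ for FS. Let
$$X_i(a)=\langle a,\nu_i\rangle/\phi_i(a),$$
with $0/0=0$. Step $i$ selects the unselected column with the largest value of $|X_i|$. Call this value $B_i$, and define
$$K_t=\{a\in\mathbb R^M:\ |X_i(a)|<B_i\text{ for all }i<t\}.$$
The sets $K_t$ are symmetric and decrease in $t$. Almost surely, $j\notin S_t$ if and only if $a_j\in K_t$.

The same objects for the other run carry primes. Since (1) is symmetric, we may exchange the labels of the two runs. The following two lemmas are proved in Appendix A.1.

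**Lemma 1.** *There is a constant $\beta>0$ such that, with probability at least $1-e^{-cn}$, we have $\|A_{\mathcal N}\|\le C\sqrt n$ and both runs satisfy*
$$c\le u_0\le u_T\le C,\qquad B_i\ge\beta,\qquad u_{i+1}-u_i\ge cB_i^2/n\qquad(i<T).\tag{3}$$

**Lemma 2.** *With probability at least $1-e^{-c\log^2n}$, the following holds for both labelings of the runs, and also when one run plays both roles. Let $t,t'\le T$, let $I\subseteq[0,t']$ be a possibly empty interval, and let $1/n\le\ell\le1$. Suppose that*
$$p:=\gamma\{a\in K'_{t'}\setminus K_t:\ \langle a,\nu'_i\rangle\ge\ell\text{ for all }i\in I\}\ge n^{-1}\log^3n.$$
*Then $|S_t\setminus S'_{t'}|\ge cnp$, and there is a unit vector $e$ with*
$$\langle e,\nu_i\rangle=0\quad(t\le i\le T),\qquad\langle e,\nu'_i\rangle\ge c\ell\sqrt p\quad(i\in I).$$

Let $\mathcal E$ be the event on which the conclusions of both lemmas hold. With one run in both roles and $I=\emptyset$, Lemma 2 gives
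$$\gamma(K_i)-\gamma(K_l)\le C(l-i+\log^3n)/n\qquad(i\le l\le T).\tag{4}$$

We measure time by the Gaussian mass removed. Define
$$i(s)=\min\{i:\gamma(K_i)\le1-s\},\qquad K(s)=K_{i(s)}.$$
By (3), $\sum_{i<T}B_i^2\le Cn$. Hence $B_i\le C$ for some $i<\lfloor\kappa n/2\rfloor$, and $\gamma(|X_i|\ge B_i)\ge c$ for this $i$. There is thus a constant $s_*>0$ such that $i(s_*)\le\kappa n/2$ for both runs.

For $s\le s_*$, (4) gives
$$1-s-Cn^{-1}\log^3n\le\gamma(K(s))\le1-s.\tag{5}$$
If $g\ge1/\log n$ and $s+g\le s_*$, then (3)–(5) give
$$i(s+g)-i(s)\ge cgn,\qquad u_{i(s+g)}-u_{i(s)}\ge cg.\tag{6}$$

We call the runs *$(s,\eta)$-separated* if, for one of the two labelings,
$$\gamma(K'_T\setminus K_t)+\gamma(K_t\setminus K'(s))\ge2\eta\qquad\text{for all }t\in[i(s),T].\tag{7}$$
This property is preserved when $s$ increases or $\eta$ decreases. The next two propositions are proved in Appendix A.4.

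**Proposition 1.** *On $\mathcal E$, outside an event of probability at most $2n^{-2}$, the runs are $(s_*/2,\eta_0)$-separated. Here $\eta_0=n^{-3/4}$ in Theorem 1 and $\eta_0=n^{-1+\varepsilon/2}$ in Theorem 2.*

**Proposition 2.** *There is a constant $\eta_*>0$ such that the following holds on $\mathcal E$. Let $n^{-1}\log^4n\le\eta\le\eta_*$, let $h=(\log(1/\eta))^{-1/4}$, and suppose that $s+2h\le s_*$. If the runs are $(s,\eta)$-separated, then they are $(s+2h,\eta^{3/4})$-separated.*

We now deduce the theorems. Start from Proposition 1, and apply Proposition 2 until $\eta$ exceeds $\eta_*$. The successive values of $h$ form a geometric sequence with ratio $(4/3)^{1/4}$. The total increase in $s$ is therefore at most $30(\log(1/\eta_*))^{-1/4}$, which is below $s_*/2$ if $\eta_*$ is small enough. Thus the runs are $(s_*,\eta_*)$-separated.

Let $t,t'\in[\kappa n,T]$. Since $K'_T\subseteq K'_{t'}\subseteq K'(s_*)$, (7) gives $\gamma(K_t\triangle K'_{t'})\ge2\eta_*$. After relabeling if necessary, $\gamma(K'_{t'}\setminus K_t)\ge\eta_*$.

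For a small constant $\ell$, the slab $\{|\langle a,\nu'_{t'}\rangle|<\ell\}$ has measure at most $\eta_*/2$. By symmetry, Lemma 2 applies with $I=\{t'\}$ and $p\ge\eta_*/4$. It gives $|S_t\triangle S'_{t'}|\ge cn$. It also gives a unit vector $e\perp r_t$ with $\langle e,\nu'_{t'}\rangle\ge c$, so that
$$\|r_t-r'_{t'}\|\ge\langle e,r'_{t'}\rangle\ge c\sqrt n.\tag{8}$$

In Theorem 2, $r_t-r'_{t'}=A(\hat x'_{t'}-\hat x_t)-z$ and $\|z\|=o(\sqrt n)$.

In Theorem 1, $r_t-r'_{t'}$ agrees with $A(\hat x'_{t'}-\hat x_t)$ except in at most two rows. The data of each run have a law that is invariant under rotations of its sample space, so each normalized residual is uniform on a sphere. With probability at least $1-n^{-2}$, all entries of all residuals are therefore at most $\log n$ in absolute value.

In both cases (8) implies $\|A(\hat x'_{t'}-\hat x_t)\|\ge c\sqrt n$. The matrix $A\Sigma^{-1/2}$ is standard Gaussian, so its norm is at most $C\sqrt n$ with probability at least $1-e^{-cn}$. This proves the second inequality in (1). The failure probabilities sum to less than $1/n$. ∎

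### A.1 From Gaussian measure to columns

**Proof of Lemma 1.** With probability at least $1-e^{-cn}$, the responses, all columns, and $A_{\mathcal N}$ have norm at most $C\sqrt n$.

Fix one of the two data sets and a set $S$ with $|S|\le T$. Let $r_S$ be the residual after regression on $S$. Given the features, $r_S$ is Gaussian with covariance $\sigma^2I$ in a space of dimension $q\ge\kappa n-1$. By Anderson's inequality [20] and the chi-square lower tail,
$$\mathbb P(\|r_S\|^2\le\lambda\sigma^2q)\le(e\lambda)^{q/2}\qquad(0<\lambda<1).$$
At least $\kappa n$ null columns lie outside $S$, and they are independent of $r_S$. The probability that all of them satisfy $|\langle a_j,r_S\rangle|\le\lambda\|r_S\|$ is at most $\lambda^{\kappa n}$.

For a small constant $\lambda$, both estimates survive a union bound over the at most $2^n$ sets $S$. Since $\phi_i(a_j)\le C$, the bounds on $u_i$ and $B_i$ follow.

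Finally, if step $i$ selects $a_j$, then $\|r_i\|^2-\|r_{i+1}\|^2=\langle a_j,r_i\rangle^2/\|P_ia_j\|^2$. For either algorithm this gives
$$u_{i+1}-u_i\ge\frac{\langle a_j,\nu_i\rangle^2}{\|P_ia_j\|^2}\ge\frac{cB_i^2}{n}.\qquad∎$$

**Proof of Lemma 2.** Rounding $\ell$ down to a power of two can only increase $p$. It therefore suffices to treat fixed $t,t',I,\ell$ and take a union bound over $O(n^4\log n)$ choices. Put
$$E=\{a\in K'_{t'}:\langle a,\nu'_i\rangle\ge\ell\text{ for all }i\in I\}.$$

Condition on the responses, the non-null columns, and the indices and values of the first $t'$ columns selected by the primed run. This determines $K'_{t'}$ and $E$. The only restriction on the remaining null columns is that each lies in $K'_{t'}$. They are therefore independent with law $\gamma(\cdot\mid K'_{t'})$, and there are at least $\kappa n$ of them.

We may assume $\gamma(E)\ge n^{-1}\log^3n$. By a Chernoff bound, the number $q$ of these columns that lie in $E$ satisfies $q\ge\kappa n\gamma(E)/2$, except with probability $e^{-c\log^3n}$. Call these $q$ columns the *pool*. Condition further on their indices and on all other columns. The pool columns are now independent with law $\gamma(\cdot\mid E)$. Let $N$ be the number of them in $S_t$.

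Now reveal the unprimed run. Consider the moment just after it has selected its $k$th pool column, or the start if $k=0$, and assume $k<q$. Let $G$ be the intersection of $E$ with the current region $K_i$. As above, the remaining $q-k$ pool columns are independent with law $\gamma(\cdot\mid G)$.

Consider the reduced run that continues from this moment without the remaining pool columns, until $t$ columns are selected. If it runs out of columns, let its last threshold be zero. The reduced run is determined by the information already revealed.

Order the points $a\in G$ by the first step at which $|X_i(a)|$ reaches the threshold of the reduced run. Within a step, order them by decreasing $|X_i(a)|$. Put the points that never reach a threshold last, and order those by independent uniform labels. Ties have probability zero.

The actual run follows the reduced run until it selects the pool column that is first in this order. The new set $G$ then consists of the points that come later in the order. If no further pool column is selected, the final set $E\cap K_t$ contains all those later points. In either case, the retained fraction of $\gamma(G)$ is at least one minus the minimum of $q-k$ independent uniform variables. This quantity has the form $e^{-\xi_k/(q-k)}$, where $\xi_k$ is standard exponential given the past. Consequently, if $N<q$,
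$$\frac{p}{\gamma(E)}\le-\log\frac{\gamma(E\cap K_t)}{\gamma(E)}\le\sum_{k=0}^N\frac{\xi_k}{q-k}.\tag{9}$$

Extend $(\xi_k)$ to an infinite sequence of independent exponential variables. The process $\exp(\sum_{k<l}(\xi_k/2-1))$ is a supermartingale. With probability at least $1-e^{-(\log^2n)/2}$, we therefore have $\sum_{k<l}\xi_k\le2l+\log^2n$ for all $l$.

If $N\le q/2$, then (9) gives $np\le C(N+\log^2n)$, and so $N\ge cnp$. If $N>q/2$, the same bound follows from $p\le\gamma(E)$.

These $N$ columns belong to $S_t\setminus S'_{t'}$. Their sum is orthogonal to $\nu_i$ for $i\ge t$, and its inner product with $\nu'_i$ is at least $N\ell$ for $i\in I$. Its norm is at most $\|A_{\mathcal N}\|\sqrt N\le C\sqrt{nN}$. Normalizing the sum gives $e$. ∎

### A.2 Gaussian measure near the boundary

In this subsection and the next, the data are fixed and belong to $\mathcal E$. Put $\delta_n=n^{-1}\log^4n$. For a nonempty set $J$ of steps, let
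$$M_J(a)=\max_{i\in J}\,(X_i(a)-B_i).$$

For OMP the functions $X_i$ are linear. For FS they are almost linear along any fixed subspace $L$ of dimension at most two. To make this precise, write $a=a_0+v_0$ with $a_0\perp L$ and $v_0\in L$, and let $\Pi_L$ be the projector onto $L$. Call $a_0$ *typical* if, for both runs and all $i\le T$,
$$\phi_i(a_0)\in[1/2,2],\qquad|\langle a_0,\nu_i\rangle|\le\log n,\qquad\|\Pi_LP_ia_0\|\le\log n.$$
By Gaussian concentration, outside a set of measure $n^{-10}$ the vector $a_0$ is typical and $\|v_0\|\le\log n$.

Let $a_0$ be typical, and let $v\in L$ with $\|v\|\le2\log n$. Expanding the square gives $|\phi_i(a_0+v)^2-\phi_i(a_0)^2|\le Cn^{-1}\log^2n$. Hence
$$\left|X_i(a_0+v)-\frac{\langle a_0+v,\nu_i\rangle}{\phi_i(a_0)}\right|\le\delta_n.\tag{10}$$

We first bound the measure near the boundary from above.

**Lemma 3.** *Let $d,\theta\ge\delta_n$, and let $I,J$ be nonempty sets of steps. Then $\gamma(|M'_I|\le d)\le Cd$, and likewise for the other run. Suppose further that a unit vector $b$ satisfies $\langle b,\nu_i\rangle\ge\mu>0$ for $i\in J$ and $\langle b,\nu'_i\rangle=0$ for $i\in I$. Then, for either sign,*
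$$\gamma\{a:|M_J(\pm a)|\le\theta,\ |M'_I(a)|\le d\}\le C\theta d/\mu.$$

*Proof.* Let $L$ be spanned by $\nu'_0$ and, for the second claim, $b$. Restrict to typical $a_0$, and replace $X_i$ and $X'_i$ by their linearizations in (10). This at most doubles $d$ and $\theta$, and it adds a negligible error of $n^{-10}$.

By (2) and (3), the linearized $M'_I$ increases at rate at least $c$ along $\nu'_0$. Integrating in this direction proves the first claim.

The linearized $M'_I$ is constant along $b$, whereas the linearized $M_J(\pm\,\cdot)$ is monotone along $b$ with slope at least $\mu/2$ in absolute value. Integrating first along $b$ gives the additional factor $C\theta/\mu$. ∎

We next bound it from below.

**Lemma 4.** *Let $g\ge(\log n)^{-1/2}$, $s+g\le s_*$, and $J=[i(s),i(s+g))$. For $4\delta_n\le d\le1$,*
$$\gamma\{a\in K_T:M_J(a)\ge-d\}\ge d\,e^{-C/g^2}.$$

*Proof.* Put $i_0=i(s)$ and $i_1=i(s+g)$. By (6) and $\sum_iB_i^2\le Cn$, some $k\in[i(s+g/3),i(s+2g/3))$ has $B_k\le C/\sqrt g$. Moreover, $u_k-u_{i_0}$ and $u_{i_1}-u_k$ are both at least $cg$. Let $b$ be the unit vector in the direction of
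$$\frac{\nu_k-\nu_{i_0}}{u_k-u_{i_0}}-\frac{\nu_{i_1}-\nu_k}{u_{i_1}-u_k}.$$
By (2), $\langle b,\nu_i\rangle$ is nonnegative for all $i$, vanishes for $i\notin J$, and is at least $c\sqrt g$ for $i=k$.

Take $L=\operatorname{span}(b)$. A Brownian motion stays in $[-\beta/8,\beta/8]$ up to time $C$ with probability at least $c$. By Anderson's inequality, with probability at least $c$ the vector $a_0$ is typical and satisfies $\max_{i\le T}|\langle a_0,\nu_i\rangle|\le\beta/8$.

Fix such an $a_0$, and consider the points $a_0+\lambda b$ with $0\le\lambda\le\log n$. By (10), $X_i>-\beta/2$ at all of these points. We also have $X_i<\beta/2$ if $i\notin J$ or $\lambda\le c$. On the other hand, $X_k\ge B_k$ at $\lambda=C/g$. The ray therefore first leaves $K_T$ at some $\lambda_+\in[c,C/g]$, and $M_J=0$ there.

For $\lambda\in[\lambda_+-c'd,\lambda_+)$, with a small constant $c'$, the point lies in $K_T$ and has $M_J\ge-d$ by (10). This interval has Gaussian measure at least $d\,e^{-C/g^2}$. ∎

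The next lemma finds short intervals of steps that carry boundary mass. On at least one of them, almost every vector has a correlation of constant sign.

**Lemma 5.** *There is a constant $\ell_0>0$ such that the following holds. Let $n^{-1/100}\le\ell\le\ell_0$, $h\ge(100\log(1/\ell))^{-1/4}$, $s+h\le s_*$, and $4\delta_n\le d\le1$. Then there are intervals $I_1,\dots,I_{300}\subseteq[i'(s+h/2),i'(s+h))$ with the following properties.*

*(a) For every $k$, $\gamma\{a\in K'_T:M'_{I_k}(a)\ge-d\}\ge\ell^4d$.*

*(b) For all $a$ outside a set of measure $\ell^{200}$, there are $k$ and a sign such that $\pm\langle a,\nu'_i\rangle\ge\ell$ for all $i\in I_k$.*

*Proof.* Divide $[s+h/2,s+h]$ into 600 equal parts, and apply Lemma 4 to the primed run on every second part. Divide the steps of such a part into at most $C\ell^{-3}$ intervals, on each of which $u'_i$ varies by at most $\ell^3$. For one of these intervals, the measure in (a) is at least $c\ell^3e^{-C/h^2}d\ge\ell^4d$. Let $I_k$ be the first such interval in the $k$th part used.

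Let $i_k$ be the first step of $I_k$. By (6), the times $u'_{i_k}$ are at least $ch$ apart. Independence of Brownian increments gives
$$\gamma\{|\langle a,\nu'_{i_k}\rangle|\le2\ell\text{ for all }k\}\le(C\ell/\sqrt h)^{300}.$$
The probability that $\langle a,\nu'_i\rangle$ moves by more than $\ell$ from its initial value on some $I_k$ is at most $600e^{-1/(2\ell)}$. For small $\ell_0$, the two bounds sum to at most $\ell^{200}$. ∎

### A.3 From a direction to separation

We need a bound on the effect of a translation. Put
$$\psi(p)=\frac p4\exp\big(-\sqrt{2\log(4/p)}\big).$$
This function is increasing, and $\psi(p)=p^{1+o(1)}$ as $p\to0$. For every measurable set $F$ and $\|v\|\le1$,
$$\gamma(F+v)\ge\psi(\gamma(F)).\tag{11}$$
Indeed, at least half of the measure of $F$ satisfies $|\langle a,v\rangle|\le\sqrt{2\log(4/\gamma(F))}$, and translation multiplies the density by $e^{-\langle a,v\rangle-\|v\|^2/2}$.

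**Lemma 6.** *There is a constant $c_1>0$ such that the following holds. Let $h\ge(\log n)^{-1/4}$, $s+h\le s_*$, and $\alpha,\rho\in(0,1]$. Put $d=c_1\alpha h^5\rho$, and assume $\alpha d\ge\delta_n\log n$. Suppose that an interval $I\subseteq[i'(s+h/2),i'(s+h))$ and a unit vector $e$ satisfy*
$$\gamma\{a\in K'_T:M'_I(a)\ge-d\}\ge\alpha d,\tag{12}$$
$$\langle e,\nu_i\rangle=0\quad(i(s)\le i\le T),\qquad\langle e,\nu'_i\rangle\ge\rho\quad(i\in I).\tag{13}$$
*Then the runs are $(s+h,\psi(\alpha d/4)/2)$-separated.*

*Proof.* Fix $t\in[i(s),T]$. Let $F_0$ be the set in (12), and put $\theta=4d/\rho=4c_1\alpha h^5$. We show that, on at least half of $F_0$, translation by $\theta e$ changes the decision of the primed run and preserves that of the unprimed run.

Apply (10) with $L=\operatorname{span}(e)$, and discard the exceptional set of measure $n^{-10}$. For $i\in I$, the translation increases $X'_i$ by at least $\theta\rho/2-2\delta_n\ge d$. Thus
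$$a+\theta e\notin K'(s+h)\qquad\text{for the remaining }a\in F_0.\tag{14}$$

The translation changes $X_i$ by at most $2\delta_n$ for $i\ge i(s)$, and by at most $C\theta$ for $i<i(s)$. Divide $[0,i(s))$ into at most $Ch^{-3}$ intervals $J$, on each of which $u_i$ varies by at most $c'h^3$. Here $c'$ is a small constant. Membership in $K_t$ can change only if, for one of the two signs,
$$|M_{[i(s),t)}(\pm a)|\le2\delta_n\qquad\text{or}\qquad|M_J(\pm a)|\le C\theta\ \text{ for some }J.\tag{15}$$
Empty intervals are ignored. By Lemma 3, the first alternative has measure at most $C\delta_n$.

For the second alternative, fix $J$ and a step $l\in J$. By (5),
$$\gamma\big(K(s)\setminus K'(s+h/2)\big)\ge h/3.$$
Removing a slab of measure at most $h/6$ and using symmetry, we see that the part of this set with $\langle a,\nu_l\rangle\ge ch$ has measure at least $h/12$.

Apply Lemma 2 with the labels exchanged. It gives a unit vector $b$ that is orthogonal to $\nu'_i$ for all $i\in I$ and satisfies $\langle b,\nu_l\rangle\ge ch^{3/2}$. By (2), $\|\nu_i-\nu_l\|^2\le c'h^3$ for $i\in J$. For small $c'$, we therefore have $\langle b,\nu_i\rangle\ge ch^{3/2}/2$ throughout $J$.

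By Lemma 3 and a union bound over $J$, the part of $F_0$ that satisfies the second alternative in (15) has measure at most
$$C\theta d\,h^{-9/2}\le4Cc_1\alpha d.$$

For small $c_1$, there remains a set $F\subseteq F_0$ with $\gamma(F)\ge\alpha d/2$ on which (14) holds and the translation preserves membership in $K_t$. Hence
$$F\setminus K_t\subseteq K'_T\setminus K_t,\qquad(F\cap K_t)+\theta e\subseteq K_t\setminus K'(s+h).$$
One of $F\setminus K_t$ and $F\cap K_t$ has measure at least $\alpha d/4$. The claim follows from (11). ∎

### A.4 Creating and amplifying the separation

**Proof of Proposition 2.** Apply (7) with $t=i(s+h)$. Then either $\gamma(K'(s+2h)\setminus K(s+h))\ge\eta$ or $\gamma(K(s+h)\setminus K'(s))\ge\eta$. After relabeling if necessary, there is $\bar s\in\{s,s+h\}$ with
$$\gamma\big(K'(\bar s+h)\setminus K(\bar s)\big)\ge\eta.\tag{16}$$
Put
$$\ell=\eta^{1/100},\qquad\alpha=\ell^4,\qquad\rho=\ell^2\sqrt\eta,\qquad d=c_1\alpha h^5\rho.$$
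For small $\eta_*$, we have $\alpha d=c_1h^5\eta^{0.6}\ge\eta^{0.61}\ge\delta_n\log n$.

Take the intervals $I_k$ from Lemma 5, with $\bar s$ in place of $s$. The exceptional set in part (b) has measure at most $\eta^2\le\eta/2$. By symmetry, there is a $k$ such that a part of the set in (16), of measure at least $\eta/1200$, satisfies $\langle a,\nu'_i\rangle\ge\ell$ for all $i\in I_k$.

Lemma 2 now gives a unit vector $e$ that is orthogonal to $\nu_i$ for $i\ge i(\bar s)$ and satisfies $\langle e,\nu'_i\rangle\ge c\ell\sqrt\eta\ge\rho$ on $I_k$. Thus Lemma 6 applies with $I=I_k$. For small $\eta_*$, we have $\psi(\eta^{0.61}/4)/2\ge\eta^{3/4}$. Since $\bar s+h\le s+2h$, the proposition follows. ∎

**Proof of Proposition 1.** In both cases we apply Lemma 6 with $s=0$ and $h=s_*/2$.

*Perturbation of one sample.* Label the runs so that the primed run uses a sample that the unprimed run does not use. Let $e$ be the coordinate vector of this sample. Then $\langle e,\nu_i\rangle=0$ for all $i$. Put $\ell=n^{-1/100}$, $\alpha=\ell^4$, $\rho=\ell^2/\sqrt n$, and $d=c_1\alpha h^5\rho$. Take the intervals $I_k$ from Lemma 5.

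The construction of these intervals uses only (3) and (4) for the primed run. Rotate the $m$ rows of the primed data by an independent Haar matrix $O$. This preserves the law of those data and replaces $\nu'_i$ by $O\nu'_i$. It leaves $u'_i$, $B'_i$, the validity of (3) and (4), and the intervals $I_k$ unchanged.

Jointly with the intervals, $(\langle e,\nu'_i\rangle)_i$ therefore has the law of $(\langle g,\nu'_i\rangle/\|g\|)_i$, where $g$ is an independent standard Gaussian vector on these $m$ rows. We have $\|g\|\le C\sqrt n$ except with probability $e^{-cn}$.

By Lemma 5(b), outside an event of probability $2n^{-2}$, either $e$ or $-e$ satisfies (13) for some $I_k$. Condition (12) holds by Lemma 5(a). Since $\alpha d\ge n^{-0.61}$, Lemma 6 gives $(s_*/2,n^{-3/4})$-separation.

*Perturbation of the labels.* For a fixed set $S$ with $|S|\le m-\kappa n/2$, the span of $y$ and $A_S$ is a uniformly random subspace of codimension $q\ge\kappa n/2-1$. For $\lambda<1$, the squared distance of $z$ from such a subspace is at most $\lambda(q/m)\|z\|^2$ with probability at most $(e\lambda)^{q/2}$ [21, Lem. 2.2]. By a union bound, with probability at least $1-e^{-cn}$ the distance is at least $c\|z\|$ for every such $S$.

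Take $S=S_T\cup S'_{i'(h)}$. Let $e$ be the normalized component of $z$ orthogonal to $y$ and $A_S$. Then $e\perp\nu_i$ for all $i\le T$. For $i\le i'(h)$, we have $\langle e,r'_i\rangle=\langle e,z\rangle\ge c\|z\|$.

Thus (13) holds with $I=[i'(h/2),i'(h))$ and $\rho=cn^{-1+\varepsilon}$. By Lemma 4, (12) holds with a constant $\alpha$. Since $\alpha d\ge cn^{-1+\varepsilon}$, Lemma 6 gives $(s_*/2,n^{-1+\varepsilon/2})$-separation. ∎

## Appendix B: Proof of Corollaries 1 and 2

We first bound the moments of $\hat x$. For $|S|=T$, the matrix $A_S\Sigma_{SS}^{-1/2}$ is standard Gaussian. Its smallest singular value is at most $\lambda\sqrt m$ with probability at most $(e\lambda m/q)^q$, where $q=m-T+1\ge\kappa n$ [22, Lem. 4.1].

Let $\zeta\sqrt m$ be the minimum of these singular values over all $S$. A union bound gives $\mathbb P(\zeta\le\lambda)\le2^n(C\lambda)^q$, and hence $\mathbb E\zeta^{-8}\le C$ for large $n$. Since $\|\hat x\|_\Sigma\le\|y\|/(\zeta\sqrt m)$, we obtain
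$$\mathbb E\|\hat x\|_\Sigma^4\le C.\tag{17}$$
The same bound holds for $\hat x'$. Also, $\|x\|_\Sigma\le1$.

**Proof of Corollary 1.** Given $A$, the labels are independent Gaussian variables of variance at least $\kappa$. The laws of the original and the perturbed data are therefore within total variation distance $Cn^{-1/4}$. By coupling, the Cauchy–Schwarz inequality, and (17),
$$|R(\hat x')-R(\hat x)|\le Cn^{-1/8}.$$
The parallelogram identity gives
$$R\Big(\frac{\hat x+\hat x'}2\Big)=\frac{R(\hat x)+R(\hat x')}2-\frac14\,\mathbb E\|\hat x-\hat x'\|_\Sigma^2.$$
By Theorem 2 with $\varepsilon=1/4$, the last expectation is at least a positive constant. ∎

**Proof of Corollary 2.** Write $\|Z\|_{L^2}^2=\mathbb E\|Z\|_\Sigma^2$, and let a superscript $(k)$ indicate that sample $k$ has been replaced by an independent copy.

If $f$ has degree $D$, every term of its Hoeffding decomposition over the samples involves at most $D$ samples. These terms are orthogonal [23], so
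$$\sum_{k=1}^m\|f-f^{(k)}\|_{L^2}^2\le2D\|f\|_{L^2}^2.$$
We may assume $\|f-\hat x\|_{L^2}\le1$, in which case $\|f\|_{L^2}\le C$ by (17). Choose $k$ with $\|f-f^{(k)}\|_{L^2}\le C\sqrt{D/m}$.

By exchangeability, Theorem 1 applies to sample $k$. Hence, for a constant $c_2>0$,
$$c_2\le\|\hat x-\hat x^{(k)}\|_{L^2}\le2\|f-\hat x\|_{L^2}+C\sqrt{D/m}.$$
If $D/n$ is below a small enough constant, this gives $\|f-\hat x\|_{L^2}\ge c_2/4$. ∎
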